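# One Sample or Two? The Communication Cost of Learning Histograms Without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether histogram structure saves communication when servers cannot interact. Each server holds $s$ samples from an unknown $k$-histogram on $[n]$ and sends one message to a referee, who must learn the distribution to $\ell_1$-error $\varepsilon$. The answer depends sharply on whether $s=1$.

1. With one sample per server, structure saves nothing. The cost is $\Theta((k/\varepsilon^2)\log n)$ bits, the same as forwarding the raw samples.
2. With two samples per server, the logarithm becomes an *iterated* logarithm. For fixed $k\ge 9$ and small $\varepsilon$, the cost is $\Theta(\log^* n/\varepsilon^2)$. We also determine the dependence on $k$ up to constants, and our protocol tolerates model misspecification.
3. No constant number of samples per server removes the factor $\log^* n$, but a second round of communication does.

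## 1 Introduction

### 1.1 Background and Motivation

**Distributed Density Estimation.** Diakonikolas, Grigorescu, Li, Natarajan, Onak and Schmidt [1] studied the total number of bits needed to learn a distribution on $[n]$ from samples spread over many players. For arbitrary distributions and one sample per player, they showed that sending all the samples is optimal. They then showed that structure helps. A *$k$-histogram* is a distribution that is constant on each of at most $k$ intervals partitioning $[n]$. For this class they gave a protocol of cost $O(\frac k\varepsilon\log n+\frac k{\varepsilon^3}\log\frac k\varepsilon)$. On large domains this beats the naive cost $O(\frac{k}{\varepsilon^2}\log n)$.

**This Work: Structure Without Interaction.** In that protocol the players first agree on a partition of the domain, and then describe their samples relative to it. We ask how much of the saving survives in the simultaneous model of [1], where no such agreement is possible.

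The difficulty is that a player with one sample does not know which of its $\log n$ digits matter. A player with two samples has a clue, because their distance may reveal the width of a piece. We determine what this clue is worth.

### 1.2 Our Contributions

Let $\mathcal C_s(n,k,\varepsilon)$ be the least communication cost of a simultaneous protocol that learns $k$-histograms to $\ell_1$-error $\varepsilon$, with $s$ samples per player and any number of players.

Our lower bounds allow public coins, count expected bits, and assume that the input $P$ is a $k$-histogram. Our protocols use fixed-length messages and work for every $P$. They achieve error $4\,\mathrm{OPT}_k+\varepsilon$, where $\mathrm{OPT}_k$ is the $\ell_1$-distance from $P$ to the $k$-histograms.

*Table 1: Optimal cost multiplied by $\varepsilon^2$, for $9\le k\le n$ and $\varepsilon\le(\log n)^{-14}$. The lower bound in the last row is from [1].*

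| Model | General $k$ | Fixed $k$ |
|:--|:--:|:--:|
| Simultaneous, $s=1$ | $\Theta(k\log n)$ | $\Theta(\log n)$ |
| Simultaneous, $s=2$ | $\Theta(\Phi(n,k))$, see Theorem 2 | $\Theta(\log^*n)$ |
| Blackboard, $s=1$ | $\Theta(k\log k)$ | $\Theta(1)$ |

**One Sample per Player.** The naive protocol is optimal. In particular, interaction cannot be removed from the protocol of [1].

**Theorem 1.** *For $4\le k\le n$ and $\varepsilon\le1/20$, we have $\mathcal C_1(n,k,\varepsilon)=\Theta(\frac k{\varepsilon^2}\log n)$.*

**Two or More Samples per Player.** Our main result is the following.

**Theorem 2.** *Let $9\le k\le n$ and $\varepsilon\le 1/20$, and put*
$$\Phi(n,k)=\min\{k\log n,\ \ k^2\log k\cdot(1+\log^*n-\log^*k)\}.$$
*Then $\mathcal C_2(n,k,\varepsilon)$ is $\Omega(\Phi/\varepsilon^2)$ and $O(\Phi/\varepsilon^2+k\log^{27}n)$.*

The bounds match whenever $\varepsilon\le(\log n)^{-14}$. We have not optimized the exponent in the additive term. Some such term is necessary, since even learning a point mass takes $\Omega(\log n)$ bits.

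**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $9\le k\le n$, $s\ge2$ and $\varepsilon\le(\log n)^{-1/4}$,*
$$\mathcal C_s(n,k,\varepsilon)\ge c\,\frac{k^2\log k}{s^2\varepsilon^2}\big(\log^*n-\log^*(ks)-C\big).$$

Thus, for every fixed $k\ge9$ and $s\ge2$, the cost at high accuracy is $\Theta(\log^*n/\varepsilon^2)$ as $n\to\infty$.

**Two Rounds.** To complete the comparison, we improve the $\varepsilon^{-3}$ term of [1]. The new leading term matches their lower bound $\Omega(\frac k{\varepsilon^2}\log k)$.

**Theorem 4.** *For $k\ge2$, $\varepsilon\le 1/20$ and $s=1$, there is a two-round blackboard protocol of cost $O(\frac k{\varepsilon^2}\log k+\frac k\varepsilon\log\frac k\varepsilon\log n)$.*

### 1.3 Comparison to Related Work

The closest phenomenon we know is due to Cai and Wei [2]. They showed that interaction lowers the cost of estimating a Gaussian mean when the variance is unknown, so an unknown scale is already a recognized obstacle. Interaction also helps in sparse mean estimation [3]. It is unnecessary for one-bit scalar mean estimation under a known moment bound [4]. Several samples per player have been studied for unstructured distributions [5, 6], where there is no scale to find. To our knowledge, neither the gap between one and two samples for histograms nor the $\log^*n$ rate has appeared before.

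For sparse distributions, hashing [7] combined with a separate group of players that locates the support [8] gives simultaneous protocols whose leading term does not depend on $n$. We borrow this architecture, along with the random signs of CountSketch [9]. Theorem 1 shows that the conclusion fails once points are replaced by intervals of unknown width.

Histograms with pieces of random logarithmic width were used in testing lower bounds by Diakonikolas, Kane and Nikishkin [10]. Minimum-distance estimation, chaining, and the methods of Assouad and Fano are standard [11]. Our new ingredients are a hash function built on a tower of scales and an information argument that charges a message separately for each scale.

## 2 Preliminaries

**Notation.** Logarithms are to base 2, and information is measured in nats. The number of applications of $\log$ needed to bring $x$ to at most 1 is $\log^*x$. The symbol $\lesssim$ hides an absolute constant. The class of $k$-histograms on $[n]$ is $\mathcal H_{n,k}$.

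We identify the dyadic intervals of $[2^L]$ with the *nodes* of a binary tree of depth $L$. A node counts as its own ancestor. We write $v^{(t)}$ for the ancestor $t$ levels above $v$, $u\wedge v$ for the lowest common ancestor, and $U_v$ for the uniform distribution on $v$.

**Communication Model.** We follow [1]. In a simultaneous protocol, fixing the public coins makes each player a function from $[n]^s$ to a prefix-free set of bit strings. Private coins can be made public. For every $P\in\mathcal H_{n,k}$, the output must be within $\varepsilon$ of $P$ with probability $9/10$. The cost is the maximum, over such $P$, of the expected total message length. In a blackboard protocol, players also see earlier messages.

**Minimum-Distance Estimation.** For real functions $\psi,\psi'$ on intervals, not necessarily additive, let
$$D(\psi,\psi')=\max_{\mathcal I}\sum_{I\in\mathcal I}|\psi(I)-\psi'(I)|,$$
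where $\mathcal I$ ranges over partitions of $[n]$ into at most $2k$ intervals. By the VC inequality ([11]; [1, Theorem 5]), the empirical distribution $Q$ of $O(k/\beta^2)$ samples satisfies $D(Q,P)\le\beta$ with probability $0.99$.

**Claim 1.** *If $\widehat H\in\mathcal H_{n,k}$ minimizes $D(\psi,\cdot)$, then $\|\widehat H-P\|_1\le3\,\mathrm{OPT}_k+2D(\psi,P)$.*

*Proof.* Let $H^*\in\mathcal H_{n,k}$ be closest to $P$. Then
$$\|\widehat H-H^*\|_1=D(\widehat H,H^*)\le2D(\psi,H^*)\le2D(\psi,P)+2\,\mathrm{OPT}_k.\qquad\square$$

Taking $\psi=Q$ gives the *naive protocol*, of cost $O(\frac k{\varepsilon^2}\log n)$.

## 3 Our Techniques

This section explains the ideas. Complete proofs are in Appendices A and B.

### 3.1 Overview of Algorithmic Ideas

A few players send raw samples. These give the referee, and only the referee, a rough histogram $H$. Every other player hashes the node $A=X\wedge X'$ at which her two samples separate, and appends a few further digits of $X$. Since $\Pr[A\subseteq b]=P(b)^2$, counting such nodes among $N$ pairs estimates $P(b)$ to within $O(N^{-1/2})$, however light $b$ is.

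The obstacle is that hash collisions from heavy pieces drown out light pieces. We therefore round the depth of $A$ to a random grid of spacing $T$ before hashing. All but an exponentially small fraction of the pairs from a heavy piece then share one hash value, which is unlikely to be the value of interest. This suppresses heavy pieces at tree distance between roughly $T$ and $2^{T}$. About $\log^*n$ spacings cover all distances.

### 3.2 Proof Ideas for the Lower Bounds

We hide signs in the left-right imbalance of random nodes, called *targets*. With one sample, the relevant digit is at a random depth. The chain rule then shows that only a $1/\log n$ fraction of the message is about that digit.

With several samples, we surround the targets by heavier *masks* at distance about $T$. A pair from a target is useful only if its message distinguishes it from a pair from a mask. This forces the message to carry information about location at scale $T$. We build one instance for each $T$ in a tower, so that the relevant pair has exactly the same marginal law in all of them. The information requirements are then different terms of one chain rule, and they add up.

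## 4 Conclusion and Open Problems

For fixed $k\ge 9$, the coefficient of $\varepsilon^{-2}$ in the cost of learning a histogram is of order $\log n$ with one sample per player, $\log^*n$ with any larger constant number, and $1$ with interaction. Three questions remain.

1. What is the optimal dependence on $s$ when $s$ grows?
2. What is the correct additive term in Theorem 2?
3. We have not bounded the referee's running time. Can Theorem 2 be achieved in near-linear time?

## Appendix A: Proofs of the Upper Bounds

Both protocols use a standard maximal inequality.

**Lemma 1.** *Consider at most $q2^j$ random variables $\xi$. Suppose that each has variance at most $\omega^2$ and is a sum of independent centered terms bounded in absolute value by $\beta$. Then the sum $S$ of the $q$ largest values $|\xi|$ satisfies $\mathbb ES\lesssim q(\omega\sqrt{1+j}+\beta(1+j))$.*

*Proof.* Pad with zeros to obtain $q2^j$ variables. For $0<\lambda\le1/\beta$ we have $\mathbb Ee^{\pm\lambda\xi}\le e^{\lambda^2\omega^2}$. By convexity,
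$$e^{\lambda\mathbb ES/q}\le \tfrac1q\textstyle\sum_\xi\mathbb Ee^{\lambda|\xi|}\le2^{j+1}e^{\lambda^2\omega^2}.$$
Take logarithms and set $\lambda=\min\{\sqrt{1+j}/\omega,1/\beta\}$. $\square$

Sections A.1–A.3 prove the upper bound in Theorem 2. Put $L=\lceil\log n\rceil$ and $\delta=(1+L)^{-13}$, and extend distributions by zero to $[2^L]$. The naive protocol attains the first term of $\Phi$. It also costs $O(kL^{27})$ if $\varepsilon>\delta/30$. So assume $\varepsilon\le\delta/30$. We must attain the second term of $\Phi$.

A *pilot* group of $O(k/\delta^2)$ players sends raw samples, at cost $O(kL^{27})$. With probability $0.99$, their empirical distribution $Q$ satisfies $D(Q,P)\le\delta/30$. The referee computes $H\in\mathcal H_{n,k}$ from $Q$ by Claim 1. Until the last step of A.3, we fix the pilot samples and assume
$$\|P-H\|_1\le\delta.\tag{1}$$
Probabilities under $P^{\otimes2}$ and $H^{\otimes2}$ then differ by at most $\delta$.

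### A.1 Hashing at a Tower of Scales

For an interval $G$, let $u_G$ be the smallest node containing it. Call $G$ a *block* if $|G|\ge|u_G|/2$. Singletons are blocks. Cutting any other interval $G$ at the midpoint of $u_G$ gives a suffix of one node and a prefix of another, and both are blocks.

**Lemma 2.** *Let $X,X'$ be independent samples from a mixture of uniform distributions on at most $k$ disjoint intervals, and let $A=X\wedge X'$. There is an ancestor $A^*$ of $A$, determined by $(X,X')$ and taking at most $4k^2$ values, such that for all $d\ge0$,*
$$\Pr[\operatorname{depth}A-\operatorname{depth}A^*\ge d\mid A^*]\le2^{1-d}.$$

We call the possible values of $A^*$ the *anchors* of the distribution.

*Proof.* Split the intervals into at most $2k$ blocks. If $X\in G$ and $X'\in G'$, set $A^*=u_G\wedge u_{G'}$. Condition on $G,G'$. If $u_G$ and $u_{G'}$ are disjoint, then $A=A^*$. Otherwise, say $u_{G'}\subseteq u_G=A^*$. Given $X'$, the event confines $X$ to one node of length $2^{-d}|u_G|\le2^{1-d}|G|$. $\square$

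Let $\kappa$ be the least power of two that is at least $32k^2$. Define
$$T_1=64\kappa^2,\qquad T_{i+1}=2^{T_i/(8\kappa)},$$
and let $R\ge0$ be the number of $i$ with $T_i\le L$. We have $T_{i+1}\ge2^{\sqrt{T_i}}$. Hence $x_i=\sqrt{T_i}/4$ satisfies $x_1\ge k$ and $x_{i+1}\ge2^{x_i}$, and so $R\le1+\log^*n-\log^*k$.

For each $i\le R$, choose a uniform residue modulo $T_i$, and call depths with this residue *checkpoints*. Let $c_i(a)$ be the deepest ancestor of $a$ at a checkpoint, or the root if there is none. Let $g_i$ be a uniformly random function from nodes to $[\kappa]$. All these choices are independent. The *signature* of a node $a$ is
$$\sigma(a)=\big(g_i(c_i(a))\big)_{i\le R}.$$

We measure the mass near $a$ by
$$m(a)=\max_{0\le t\le\operatorname{depth}a}\frac{H(a^{(t)})}{(1+t)^3}\ \ge\ (1+L)^{-3}.$$
Call a fixed $\sigma$ *good for $a$* if
$$\Pr_{(X,X')\sim H^{\otimes2}}[\sigma(X\wedge X')=\sigma(a)]\le2^{36}\kappa^{13}m(a)^2.$$

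**Lemma 3.** *For every node $a$, the signature is good for $a$ with probability at least $3/4$.*

*Proof.* Fix an anchor $u$ of $H$ and write $u\wedge a=a^{(t)}$. Then
$$\Pr[A^*=u]\le H(u)^2\le(1+t)^6m(a)^2.$$
If $t<T_1$, this anchor contributes at most $T_1^6m(a)^2=2^{36}\kappa^{12}m(a)^2$ to the collision probability.

Otherwise $T_i\le t<T_{i+1}$ for some $i\le R$. The node $c_i(a)$ is an ancestor of $a$ strictly below $u\wedge a$, so $c_i(a)\ne c_i(u)$. Put $w=T_i/\kappa$. With probability at least $1-2/\kappa$, both of the following hold:

- none of the $w$ depths immediately below $u$ is a checkpoint;
- $g_i(c_i(a))\ne g_i(c_i(u))$.

In that case, a pair with $A^*=u$ can have signature $\sigma(a)$ only if $A$ is more than $w$ levels below $u$. By Lemma 2, the contribution is at most $2^{-w}T_{i+1}^6m(a)^2\le m(a)^2$.

There are at most $\kappa/8$ anchors. Take a union bound and add their contributions. $\square$

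### A.2 The Messages and an Unbiased Estimator

Let $N=Ck^2/\varepsilon^2$ for a large constant $C$, so that $N\ge(1+L)^{16}$. For $0\le\ell\le2L$, group $\ell$ has $N_\ell=\lceil N/(1+\ell)^3\rceil$ players. The public coins give each of them an independent signature $\sigma$ and independent uniformly random functions $g$ and $\chi$ on nodes, with ranges $[\kappa^{14}4^\ell]$ and $\{\pm1\}$.

A player in group $\ell$ computes $A=X\wedge X'$ and sends
$$\sigma(A),\quad g(A),\quad\chi(A),\quad\text{the first $\ell$ steps of the path from $A$ to $X$},$$
padding the path with zeros if necessary. These messages do not depend on the pilot. Their total length is
$$\sum_\ell N_\ell\cdot O\big((R+1)\log\kappa+\ell\big)=O\big(N(R+1)\log k\big),$$
as required.

For a node $v$, let $b=v^{(t)}$ attain the maximum defining $m(v)$. Maximality gives $H(b^{(e)})\le(1+e)^3H(b)$ for every $e$. Therefore
$$m(b)=H(b),\qquad m(a)\le H(b)\quad\text{for all }a\subseteq b.\tag{2}$$
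Also $H(b)\ge m(v)\ge(1+L)^{-3}$, so $\delta\le H(b)^2$ and $H(b)/2\le P(b)\le2H(b)$.

**Lemma 4.** *For such $v,b$ and any $0\le j\le L$, the referee can form an estimate $\widehat E_{v,b}$ of $P(v)P(b)$ with the following property. The normalized error $\xi_{v,b}=(\widehat E_{v,b}-P(v)P(b))/H(b)$ is a sum of independent centered terms of size $O(L^6/N)$, and*
$$N\operatorname{Var}\xi_{v,b}\lesssim(1+j)^3\Big(\frac{H(v)}{m(v)}+2^{-j}\Big)+L^{-3}.$$

*Proof.* If $(X,X')\in v\times b$, then $A$ lies on the path from $b$ to $v$ or below $v$. Give the nodes on this path rank 0. Mark $v$ and, if $H(v)>0$, the anchors of $H(\cdot\mid v)$. The rank of a node below $v$ is its distance to its nearest marked ancestor.

For $0\le d\le L-t$, let $S_d$ be the set of nodes of rank $d$, and let $E_d$ be the event that $X\in v$ and $A\in S_d$. These events partition $v\times b$. By counting and by Lemma 2,
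$$|S_d|\le(4k^2+1+t)2^d\le\kappa2^{t+d},\qquad H^{\otimes2}(E_d)\le2^{1-d}H(v)H(b).$$

We estimate $P^{\otimes2}(E_d)$ using group $\ell=t+j+d$. For one player in that group, call $a\in S_d$ *usable* if her signature is good for $a$ and no other node of $S_d$ has hash value $g(a)$. Usability depends only on $H$ and the coins. By Lemma 3 and a union bound, its probability $\pi_a$ is at least $1/2$.

Say that $a$ *matches* if $\sigma(a)=\sigma(A)$, $g(a)=g(A)$, and either $a\subseteq v$ or the transmitted steps, followed from $a$, enter $v$. The referee computes
$$F=\sum_{a\in S_d}\frac{\mathbf 1[a\text{ is usable and matches}]}{\pi_a}\,\chi(a)\chi(A).$$
Terms with $a\neq A$ have mean zero over $\chi$. Since $\ell\ge t$, the node $a=A$ matches exactly when $X\in v$. Hence $\mathbb EF=P^{\otimes2}(E_d)$.

At most one term is nonzero, so $|F|\le2$. Separating true from false matches and using (1) and (2), we obtain
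$$\mathbb EF^2\le4P^{\otimes2}(E_d)+4|S_d|\,\frac{2^{36}\kappa^{13}H(b)^2+\delta}{\kappa^{14}4^\ell}\lesssim2^{-d}H(v)H(b)+\delta+2^{-\ell}H(b)^2.$$

Define $\widehat E_{v,b}$ by averaging $F$ over the group and summing over $d$. Different values of $d$ use different players. Since $1+\ell\le(1+t)(1+j)(1+d)$,
$$N\operatorname{Var}\widehat E_{v,b}\lesssim(1+t)^3(1+j)^3H(v)H(b)+L^4\delta+(1+j)^32^{-j}H(b)^2.$$
Each player's term has size $O(L^3/N)$. Now normalize, using $(1+t)^3=H(b)/m(v)$ and $H(b)\ge(1+L)^{-3}$. $\square$

### A.3 Proof of the Upper Bound in Theorem 2

**Estimating nodes.** Partition $[n]$ into at most $2k$ blocks on which $H$ is constant. A node $v$ inside a block $G$ has *index* $j$ if $|v|=2^{-j}|u_G|$. There are at most $2k2^j$ nodes of index $j$. Each satisfies $H(v)\le2^{1-j}H(G)$ and $m(v)\ge H(G)/(1+j)^3$, so
$$H(v)/m(v)\le2^{1-j}(1+j)^3.\tag{3}$$

Apply Lemma 4 to $(v,b)$ with this $j$. By (2), we may also apply it to $(b,b)$ with parameter 0. Denote the latter estimate and its normalized error by $\widehat E_b$ and $\xi_b$. Set
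$$\widehat p=\sqrt{\max\{\widehat E_{b},H(b)^2/4\}},\qquad\widehat P(v)=\widehat E_{v,b}/\widehat p.$$
Both $\widehat p$ and $P(b)$ are at least $H(b)/2$. Thus $|\widehat p-P(b)|\le|\xi_b|$, and
$$|\widehat P(v)-P(v)|\le2|\xi_{v,b}|+2\Big|\frac{P(v)}{H(b)}\xi_b\Big|.\tag{4}$$
Moreover, $(P(v)/H(b))^2\le2(H(v)+\delta)/m(v)$. By (3) and Lemma 4, both variables on the right of (4) are sums of independent centered terms of size $O(L^6/N)$, with variance at most
$$\omega_j^2=O\big(((1+j)^62^{-j}+L^{-3})/N\big).$$

**Estimating intervals.** For an interval $I$, decompose each intersection $I\cap G$ into maximal nodes, and let $\psi(I)$ be the sum of their estimates. Each intersection uses at most two nodes of each index. A partition into at most $2k$ intervals has at most $4k$ nonempty intersections with blocks. It therefore uses at most $8k$ nodes of each index, all distinct. By Lemma 1,
$$\mathbb ED(\psi,P)\lesssim k\sum_{j=0}^L\Big(\omega_j\sqrt{1+j}+\frac{L^6(1+j)}N\Big)\lesssim\frac k{\sqrt N}.$$
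For large $C$, Markov's inequality gives $D(\psi,P)\le\varepsilon/2$ with probability $0.95$.

**Removing assumption (1).** The referee applies Claim 1 to $\psi$ if $D(\psi,Q)\le\delta/15$, and to $Q$ otherwise. Suppose that $D(Q,P)\le\delta/30$.

- If $\mathrm{OPT}_k\le\delta/4$, then (1) holds by Claim 1. With probability $0.95$ we have $D(\psi,P)\le\varepsilon/2$. Then $\psi$ is selected and the error is at most $3\,\mathrm{OPT}_k+\varepsilon$.
- If $\mathrm{OPT}_k>\delta/4$, the selected function is always within $\delta/10$ of $P$ in $D$. The error is at most $3\,\mathrm{OPT}_k+\delta/5\le4\,\mathrm{OPT}_k$. $\square$

### A.4 Proof of Theorem 4

Let $J=\lceil\log(64/\varepsilon)\rceil$. In the first round, $M=Ck2^J\lceil\log(k2^J)\rceil$ players publish their samples, where $C$ is a large integer. For $0\le j\le J$, mark the order statistics whose ranks are multiples of $M/(k2^j)$. The *cells* of level $j$ are the marked points and the gaps that they leave in $[n]$. There are $O(k2^j)$ cells, and each gap splits into at most three cells at the next level.

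Generate these samples by applying the quantile function of $P$ to uniform points of $[0,1]$. By a Chernoff bound, with probability $0.99$ each of $4k2^J$ equal subintervals of $[0,1]$ receives at least half its expected count. Then every interval of mass $p\ge1/(k2^J)$ contains at least $pM/4$ samples. So every gap of level $j$ has mass at most $4/(k2^j)$.

In the second round, put $N=Ck/\varepsilon^2$. For each $j$, a fresh group of $\lceil N/(1+j)^3\rceil$ players reports the level-$j$ cell of each sample. This costs $O(N\log k)$ bits. Let $\psi(I)$ be the sum of the empirical masses of the maximal cells contained in $I$, each taken at the first level where it appears.

Consider a partition into at most $2k$ intervals. It leaves at most $4k$ gaps of level $J$ uncovered, with total mass at most $\varepsilon/4$. The cells of level 0 have total expected error $O(\sqrt{k/N})$. At each level $j\ge1$, the partition uses at most $12k$ cells, each inside a gap of level $j-1$. By Lemma 1,
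$$\mathbb E\big(D(\psi,P)-\varepsilon/4\big)_+\lesssim\sqrt{\frac kN}+k\sum_{j=1}^J\Big(\sqrt{\frac{(1+j)^4}{k2^jN}}+\frac{(1+j)^4}N\Big)\lesssim\frac{\varepsilon}{\sqrt C}.$$
Markov's inequality and Claim 1 finish the proof. $\square$

## Appendix B: Proofs of the Lower Bounds

### B.1 Common Tools

Now put $L=\lfloor\log n\rfloor$. All distributions below are supported on $[2^L]$. Fix a successful simultaneous protocol of cost $\mathcal C$. Given the coins, sums over $f$ range over the players whose message functions are nonconstant.

For a law $\nu$ on $s$-tuples, let $f(\nu)$ be the law of the message and $|f|_\nu$ its expected length. By prefix-freeness, $|f|_\nu$ is at least 1 and at least the entropy of $f(\nu)$. Call $\nu$ *admissible* if $\nu\le8\,\mathbb E[Q^{\otimes s}]$ pointwise for some random $Q\in\mathcal H_{n,k}$. Each message depends only on its sender's samples, so
$$\mathbb E\sum_f|f|_\nu\le8\,\mathcal C\quad\text{for admissible }\nu.\tag{5}$$

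For finite measures, let $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. This is at most $\sum_y(p(y)-q(y))^2/(p(y)+q(y))$. It is homogeneous of degree one and subadditive under sums of measures. For probability measures, it is subadditive under products and is at least the squared total variation distance.

For a non-leaf node $v$ and $0<\gamma\le1/2$, let $U_v^\pm$ put mass $(1\pm\gamma)/2$ uniformly on the left child and the rest uniformly on the right child. Then
$$h^2(U_v^+,U_v^-)\le2\gamma^2,\qquad\big|(U_v^+)^{\otimes2}-(U_v^-)^{\otimes2}\big|\le4\gamma U_v^{\otimes2},\qquad(U_v^\pm)^{\otimes2}\ge\tfrac14U_v^{\otimes2}.\tag{6}$$

Our hard instances are $k$-histograms of the form
$$P_z=B+\mu\sum_{j=1}^rU_{v_j}^{z_j},\qquad\gamma=\frac{10\varepsilon}{r\mu}.$$
The measure $B$ and the targets $v_j$ are random. The signs $z\in\{\pm\}^r$ are uniform and independent of them. Let $h_j(f)$ be the expectation, over the instance, of $h^2$ between the two message laws obtained by setting $z_j=+$ and $z_j=-$.

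**Lemma 5.** *If the targets are pairwise disjoint with probability at least $0.99$, then $\mathbb E\sum_f\sum_jh_j(f)\ge r/3$.*

*Proof.* Reveal $B$ and the targets, and choose $\hat z$ so that $P_{\hat z}$ is closest to the output. If the targets are disjoint, each changed sign contributes $2\mu\gamma$ to the $\ell_1$-distance. So if the protocol also succeeds, at most $r/10$ signs are wrong. The average error probability per sign is thus at most $0.21$.

Condition also on the coins and the other signs. The total variation distance between the two transcript laws is, on average over $j$ and the conditioning, at least $0.58$. These laws are products over players, and $0.58^2>1/3$. $\square$

**Lemma 6.** *Let $v$ be a random non-leaf descendant of a node $u$. Suppose that $v$ is uniform given its depth, and that no depth has probability more than $1/T$. Then every prefix-free function $f$ of one sample satisfies*
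$$\mathbb E\,h^2\big(f(U_v^+),f(U_v^-)\big)\le4\gamma^2|f|_{U_u}/T.$$

*Proof.* Let $p_0,p_1$ be the message laws for a uniform sample from each child of $v$. The squared Hellinger distance is at most $\gamma^2\sum_y(p_0(y)-p_1(y))^2/(p_0(y)+p_1(y))$. By Pinsker's inequality for the posterior of the child, this is at most $4\gamma^2$ times the mutual information between the child and the message.

For $X\sim U_u$, averaging this information over the nodes at depth $d$ gives $I(X_{d+1};f(X)\mid X_{\le d})$, where subscripts denote binary digits. The sum over $d$ is at most the entropy of $f(X)$. $\square$

### B.2 The Basic Bounds and Theorem 1

If $J$ is uniform on $[r]$ and $Y$ is a message with law $f(\nu)$, then Fano's inequality gives
$$\sum_{j,y}\frac{\Pr[J=j,Y=y]^2}{\Pr[Y=y]}\le\sum_y\max_j\Pr[J=j,Y=y]\lesssim\frac{|f|_\nu}{\log2r}.\tag{7}$$

Let $s\in\{1,2\}$, and let $r$ be the largest power of two with $3r+1\le k$. Let $a_1,\dots,a_r$ be the nodes at depth $\log r$, and put $T=L-\log r\ge1$. Take $B=0$ and $\mu=1/r$, so that $\gamma=10\varepsilon$. Let $\nu$ be the uniform law on $[2^L]^s$, which is admissible.

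**Fixed targets.** Take $v_j=a_j$. Then $P_z^{\otimes s}\ge\nu/4$. Flipping $z_j$ changes $P_z^{\otimes s}$ by at most $4\gamma\nu$, and only on tuples with a sample in $a_j$. Apply (7) under $\nu$ to each sample position, with $J$ the index of the node containing that sample. This gives $\sum_jh_j(f)\lesssim\gamma^2|f|_\nu/\log2r$. By Lemma 5 and (5),
$$\mathcal C\gtrsim r\log(2r)/\varepsilon^2.\tag{8}$$

**Random targets.** Choose the $v_j$ independently. The depth of $v_j$ is uniform in $\{\log r,\dots,L-1\}$, and $v_j$ is a uniform descendant of $a_j$ at that depth. Split the input law according to which targets generate the samples.

First consider inputs with exactly one sample from target $j$. Condition on the other sample, if any, and apply Lemma 6. Averaged over the instance, a sample from target $l$ is uniform on $a_l$. So these contributions, summed over $j$, are at most $4s\gamma^2|f|_\nu/T$.

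For $s=1$ there are no other contributions, and $\mathcal C\gtrsim rT/\varepsilon^2$. Together with (8), this gives $\mathcal C\gtrsim rL/\varepsilon^2$. The naive protocol matches this bound, which proves Theorem 1. $\square$

For $s=2$, group together all inputs whose two samples come from the same target. Write $q_l=f(U_{v_l}^{\otimes2})$. By (6) and (7), their contribution to $\sum_jh_j(f)$ is at most
$$32\gamma^2\mu^2\,\mathbb E\sum_{j,y}\frac{q_j(y)^2}{\sum_lq_l(y)}\lesssim\frac{\gamma^2|f|_{\nu'}}{r\log2r},$$
where $\nu'=\frac1r\sum_j\mathbb EU_{v_j}^{\otimes2}$ is admissible. Hence $\mathcal C\gtrsim(r/\varepsilon^2)\min\{T,r\log2r\}$. Using (8) instead when $T<L/2$, we obtain
$$\mathcal C_2(n,k,\varepsilon)\gtrsim\min\{k\log n,\ k^2\log k\}/\varepsilon^2.\tag{9}$$

### B.3 Proof of Theorem 3

The next lemma bounds the information needed to stand out from $r$ masks. Let $\varphi(x)=x\ln x-x+1$, which is nonnegative.

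**Lemma 7.** *If $\xi_0,\dots,\xi_r$ are i.i.d., nonnegative and of mean 1, then*
$$\mathbb E\Big[\xi_0\,\mathbf 1\big[\xi_0>16r\max_{l\ge1}\xi_l\big]\Big]\lesssim\frac{\mathbb E\varphi(\xi_0)}{\log2r}.$$

*Proof.* For $x\ge8\sqrt r$ we have $x\lesssim\varphi(x)/\log2r$, which handles the range $\xi_0\ge8\sqrt r$.

In the remaining range, the event forces $\xi_l<1/2$ for all $l\ge1$. Put $\beta=\Pr[\xi_0<1/2]$, so that $\beta\lesssim\mathbb E\varphi(\xi_0)$. If $\beta\le1/2$, the contribution is at most $\beta^r\le2^{1-r}\beta$. If $\beta>1/2$, note that $\xi_0$ is the strict maximum with probability at most $1/(r+1)$. The contribution is then at most $8\sqrt r/(r+1)\le16\beta/\sqrt r$. $\square$

**Parameters.** Let $r=\lfloor(k-4)/5\rfloor\ge1$ and $\tau_0=0$. We define a new sequence of scales. For $i\ge1$, put
$$\rho_i=\frac{2^{-i}}{2r^2s},\qquad\mu_i=\frac{2^{-i}4^{-\tau_{i-1}}}r\rho_i,\qquad T_i=\frac{2^ir}{\mu_i}=2^{3i+1}r^4s\,4^{\tau_{i-1}},\qquad\tau_i=\tau_{i-1}+2T_i.$$
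Let $R$ be the largest index with $\tau_R\le L^{1/4}/10$. We have $\tau_1=32r^4s$ and $\tau_i\le2^{O(\tau_{i-1})}$ for $i\ge2$. Therefore
$$R\ge\log^*n-\log^*(ks)-O(1).$$
We may assume $R\ge1$.

**One information budget for all scales.** Define a Markov chain of nodes $V_R\supset\dots\supset V_0$. The node $V_R$ is the root. To obtain $V_{i-1}$, descend from $V_i$ along a uniformly random path whose length is uniform in $\{T_i+1,\dots,2T_i\}$.

For a node $v$, let $\nu_v$ be the following law on $s$-tuples. A uniformly random pair of positions receives independent samples from $U_v$. The other positions receive independent samples from $U_{\rm root}$. The law $\bar\nu=\mathbb E\nu_{V_0}$ is admissible: take $Q=\frac2sU_{V_0}+(1-\frac2s)U_{\rm root}$, and use $\Pr[\mathrm{Bin}(s,2/s)=2]\ge e^{-2}>1/8$.

For a player $f$, write $q_v=f(\nu_v)$ and draw $Y\sim q_{V_0}$. Set $\Delta_i(f)=I(Y;V_{i-1}\mid V_i)$. By the Markov property, these quantities sum to $I(Y;V_0)\le|f|_{\bar\nu}$. Thus
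$$\sum_{i=1}^R\mathbb E\sum_f\Delta_i(f)\le8\,\mathcal C.\tag{10}$$

**The instance at scale $i$.** Fix $i\le R$, and write $\rho=\rho_i$, $\mu=\mu_i$ and $\tau=\tau_{i-1}$. Draw $V_i$, and then draw $2r$ conditionally independent continuations of the chain.

- From the first $r$, keep only $V_{i-1}$. These nodes are the masks $u_1,\dots,u_r$.
- From the other $r$, keep the pairs $(V_{i-1},V_0)$, denoted $(w_j,v_j)$. The $v_j$ are the targets.

Put
$$B=(1-r\rho-r\mu)U_{\rm root}+\rho\sum_{l=1}^rU_{u_l}.$$
Then $P_z$ has at most $5r+2$ pieces, and $\gamma\le10\varepsilon T_i\le5\varepsilon\tau_R\le1/2$. The targets are disjoint except with probability $r^22^{-T_i}\le0.01$. So Lemma 5 applies.

Fix $f$ and $j$. Label each sample by the mixture component that generated it: the background $U_{\rm root}$, one of the masks, or one of the targets. The law of the labels does not depend on $z$. We bound $h_j(f)$ by splitting the label patterns into three disjoint classes. The remaining patterns contain no sample from target $j$ and contribute zero.

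*(a) Exactly one sample comes from target $j$.* This has probability at most $s\mu$. Condition on $V_i$, the position of this sample, and the other samples. By Lemma 6, the contribution is at most
$$\frac{4s\mu\gamma^2}{T_i}|f|_{\nu_{ij}}=4s\mu^2\gamma^2\,\frac{2^{-i}}r\,|f|_{\nu_{ij}}.$$
Here $\nu_{ij}$ is the following law, averaged over the instance. One random position is drawn from $U_{V_i}$. The others are drawn from $P^{-j}$, which is $P_z$ with component $j$ removed and the rest renormalized. This law is admissible, since $Q=\frac1sU_{V_i}+(1-\frac1s)P^{-j}$ has at most $5r+4\le k$ pieces and $\Pr[\mathrm{Bin}(s,1/s)=1]\ge1/e$.

*(b) At least two samples come from target $j$, and at least three are not background.* A pattern with $e$ samples from target $j$ has squared Hellinger distance at most $2\gamma^2e$. In this class, $e$ is at most the number of ordered triples of distinct positions labeled target $j$, target $j$, and non-background. The contribution is therefore at most
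$$2\gamma^2s^3\mu^2\cdot2r\rho=2s^2\mu^2\gamma^2\,2^{-i}/r.$$

*(c) Exactly two samples are not background, and both come from target $j$ or both come from the same mask.* The two message measures are
$$\lambda\Big(\mu^2q^\pm_{v_j}+\rho^2\sum_lq_{u_l}\Big),\qquad\lambda=\binom s2(1-r\rho-r\mu)^{s-2}\le s^2,$$
where $q_{v}^\pm$ is defined like $q_v$, with $U_v^\pm$ in place of $U_v$. By (6), the contribution is at most
$$32s^2\mu^2\gamma^2\;\mathbb E\sum_yq_{v_j}(y)\min\Big\{1,\ \frac{\mu^2q_{v_j}(y)}{\rho^2\max_lq_{u_l}(y)}\Big\}.\tag{11}$$

Let $\bar q_u=\mathbb E[q_{V_0}\mid V_{i-1}=u]$. Given $V_{i-1}=u$, every possible value $v$ of $V_0$ is at most $\tau$ levels below $u$, so $q_v\le4^\tau q_u$. Each such value also has conditional probability at least $2^{-\tau}\prod_{i'<i}T_{i'}^{-1}\ge4^{-\tau}$. These two facts give, respectively,
$$q_{u_l}\ge4^{-\tau}\bar q_{u_l},\qquad q_{v_j}\le4^\tau\bar q_{w_j}.$$
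The ratio in (11) is thus at most $4^{-i}r^{-2}\,\bar q_{w_j}(y)/\max_l\bar q_{u_l}(y)$. Substitute this bound, and average over $v_j$ given $w_j$. The expectation in (11) is then at most
$$\frac{16\cdot4^{-i}}r+\mathbb E\sum_y\bar q_{w_j}(y)\,\mathbf 1\big[\bar q_{w_j}(y)>16r\max_l\bar q_{u_l}(y)\big].\tag{12}$$

Given $V_i$, the nodes $w_j,u_1,\dots,u_r$ are i.i.d. For each $y$ with $p(y)=\Pr[Y=y\mid V_i]>0$, apply Lemma 7 to $\xi_0=\bar q_{w_j}(y)/p(y)$ and $\xi_l=\bar q_{u_l}(y)/p(y)$. Since
$$\mathbb E\sum_yp(y)\,\varphi\big(\bar q_{w_j}(y)/p(y)\big)=\Delta_i(f),$$
the second term of (12) is $O(\Delta_i(f)/\log2r)$.

**Adding the scales.** Combining the three classes and using $\mu\gamma=10\varepsilon/r$ and $|f|_{\nu_{ij}}\ge1$, we obtain
$$h_j(f)\lesssim\frac{s^2\varepsilon^2}{r^2\log2r}\Big(\Delta_i(f)+2^{-i}|f|_{\nu_{ij}}\Big).$$
By Lemma 5 and (5), for every $i\le R$,
$$\frac{r^2\log2r}{s^2\varepsilon^2}\lesssim\mathbb E\sum_f\Delta_i(f)+2^{-i}\mathcal C.$$
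Summing over $i$ and applying (10) gives $\mathcal C\gtrsim R\,r^2\log(2r)/(s^2\varepsilon^2)$. $\square$

### B.4 Proof of the Lower Bound in Theorem 2

If $\log^*n-\log^*k$ is at most a sufficiently large constant, the bound is (9). Otherwise, Theorem 3 with $s=2$ gives it for $\varepsilon\le(\log n)^{-1/4}$.

In the remaining case, $k\le\log\log n$ and $\varepsilon>(\log n)^{-1/4}$, so $\Phi/\varepsilon^2=O(\log n)$. Point masses are 3-histograms, and a successful protocol identifies a uniformly random one with probability $9/10$. Fano's inequality then gives $\mathcal C\gtrsim\log n$. $\square$

## References

[1] I. Diakonikolas, E. Grigorescu, J. Li, A. Natarajan, K. Onak, L. Schmidt. Communication-efficient distributed learning of discrete probability distributions. NeurIPS, 2017.

[2] T. T. Cai, H. Wei. Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. *Annals of Statistics* 50(4):1992–2020, 2022.

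[3] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT, 2022.

[4] Y. Miao. Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358, 2026.

[5] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, H. Tyagi. Distributed estimation with multiple samples per user: Sharp rates and phase transition. NeurIPS, 2021.

[6] D. Yuan, T. Guo, Z. Huang. Adaptive refinement protocols for distributed distribution estimation under $\ell^p$-losses. arXiv:2410.06884, 2024.

[7] J. Acharya, P. Kairouz, Y. Liu, Z. Sun. Estimating sparse discrete distributions under local privacy and communication constraints. arXiv:2011.00083, 2020.

[8] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the dimension dependence in sparse distribution estimation under communication constraints. arXiv:2106.08597, 2021.

[9] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

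[10] I. Diakonikolas, D. M. Kane, V. Nikishkin. Near-optimal closeness testing of discrete histogram distributions. arXiv:1703.01913, 2017.

[11] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
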